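# Polyak Averaging with Arbitrary Robbins–Monro Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazrieva, Sharia and Toronjadze average the solution of a Robbins–Monro type SDE with a particular weight: the gain divided by the variance of the current iterate. We compare this weight with all other nonrandom nonnegative weights, assuming no regularity of the gains. Its variance is at most 4 times that of the best average chosen in hindsight, and no nonanticipating weight has a smaller constant. If any average at all is efficient for two slopes of the regression function, then this weight, computed for the smaller slope, is efficient for all larger ones. This yields a necessary and sufficient condition on the gains for efficient averaging with unknown slope. Under that condition, efficiency extends to nonlinear multidimensional procedures with jumps.

## Contents

0\. Introduction

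1\. Asymptotic Expansion
- 1.1. Notation and preliminaries
- 1.2. Linearization of weighted averages
- 1.3. The $\sqrt2$ law

2\. Comparison with the Best Average
- 2.1. Upper bound
- 2.2. Optimality of the constant

3\. Efficiency
- 3.1. Main theorem
- 3.2. Unknown slope
- 3.3. Discrete time. Examples

References

## 0. Introduction

The procedure proposed by Robbins and Monro [13] in 1951 locates the root of a regression function from noisy measurements. It uses gains $\gamma_n$ with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Let $\lambda$ be the slope at the root and let the noise have unit variance. For $\gamma_n=n^{-r}$, $1/2<r<1$, the $n$th iterate has asymptotic variance $\gamma_n/(2\lambda)$, a formula going back to Chung [3].

Ruppert [15] and Polyak [11] discovered that the arithmetic mean of the iterates attains the optimal variance $1/(\lambda^2n)$, although $\lambda$ is not used to compute it. Polyak and Juditsky [12] proved this for nonlinear multidimensional procedures whose gains satisfy, among other conditions, $\gamma_n-\gamma_{n+1}=o(\gamma_n^2)$.

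Lazrieva, Sharia and Toronjadze [9] treat discrete and continuous time together by means of the Robbins–Monro (RM) type SDE
$$
z_t=z_0+\int_0^tH_s(z_{s-})\,dK_s+\int_0^tM(ds,z_{s-}).\tag{0.1}
$$
In their Section 3 they form the average $\bar z=\varepsilon^{-1}(z\circ\varepsilon)$ with
$$
d\varepsilon_t=\beta_tv_t^{-1}\,dK_t,\tag{0.2}
$$
where $\beta_t=-H_t'(0)$ and $v_t$ is the variance of the linearized procedure. We call (0.2) the *LST weight*. For continuous processes they prove that $\varepsilon_t^{1/2}\bar z_t\to N(0,2)$ in distribution. In the nonlinear case they need an almost sure rate and an integral condition, which for power gains lead to the restriction $r>5/6$.

For the usual power gains the LST weight is asymptotically uniform. For irregular gains, such as step decay or restarts, it can be far from uniform. We ask:

*How does the LST weight compare with all other weights when the gains are arbitrary?*

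All gains and weights in this paper are nonrandom, and all weights are nonnegative. The answer has three parts.

In Section 1 we show that, when the drift has a quadratic remainder, the RM conditions on the gains suffice to linearize every average that forgets the initial value (Theorem 1.2.1). In particular, the limit theorem of [9] then needs no rate assumption (Theorem 1.3.1).

In Section 2 we consider the scalar model with known slope. At every time, the variance of the LST average is at most 4 times that of the best convex combination of past iterates (Theorem 2.1.1). Every rule that fixes the weight of an iterate without seeing later gains loses the factor 4 on some RM gain sequence (Theorem 2.2.1). Thus the LST weight is minimax among such rules.

In Section 3 we prove the main result. If some average is efficient for two slopes, then the LST average for the smaller slope is efficient for that slope and all larger ones (Theorem 3.1.1). Theorem 3.2.1 removes all knowledge of the slope. In discrete time the conclusion is a converse to the Polyak–Juditsky theorem:

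*An RM gain sequence admits an average that is efficient for all slopes if and only if, for each slope $\lambda\in(0,1]$, Chung's formula $v_n\sim\gamma_n/(2\lambda)$ holds along a set of integers of density one.*

For nonincreasing gains it suffices that $n\gamma_n/\log n\to\infty$, and no bound $n\gamma_n\ge C\log n$ suffices. The arithmetic mean can fail even for nonincreasing gains between $n^{-0.9}$ and $n^{-0.6}$.

Sufficient conditions for the asymptotic normality of averages are known in many settings; see [4], [5], [8], [10]. The closest work is that of Wei, Zhu and Wu [16]. They prove a central limit theorem for general nonnegative weights under a Lindeberg type condition, for strongly convex problems and power gains, with an extension to more general schedules. They also compute the best signed weights in a scalar linear model; these depend on the slope. The paper [17] studies the worst-case risk of convex averages for prescribed gains and a prescribed budget. An and Huo [1] give a stabilization threshold for the arithmetic mean under time-varying preconditioning. We have not found in the literature either the minimax constant or a characterization of the gains for which some average is efficient.

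Three of our arguments have known models. The Lyapunov estimate in subsection 1.2 is a weighted form of the Robbins–Siegmund argument [14]. The comparison in subsection 2.1 resembles the capacity estimate of Benjamini, Pemantle and Peres [2]. The adversary in subsection 2.2 is of the kind used in one-way trading [6]. For stochastic calculus we refer to [7].

## 1. Asymptotic Expansion

### 1.1. Notation and preliminaries

We write $\int_s^t$ for $\int_{(s,t]}$ and $f\circ K_t=\int_0^tf\,dK$. Let $K$ be a nonrandom, right-continuous, nondecreasing function, and let $\beta\ge0$ and $\ell>0$ be nonrandom Borel functions. Put
$$
B=\beta\circ K,\quad N=\ell^2\circ K,\quad b=\Delta B,\quad h=\beta/\ell^2,\quad I=1+h\circ B,
$$
and suppose that these are finite at finite times. Throughout we assume

**(RM)** $\quad B_\infty=\infty$, $\ N_\infty<\infty$, $\ \sum_tb_t^2<\infty$, and $b_t<1$ for all $t>0$.

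In discrete time, $K_t=\lfloor t\rfloor$ and $\beta_n=\ell_n=\gamma_n\in(0,1)$, so that (RM) reduces to the two classical conditions.

With $\mathcal E$ the Doléans exponential, define
$$
\Gamma=\mathcal E(-B)^{-1},\quad u=1+\Gamma^2\circ N,\quad v=u/\Gamma^2,\quad p=1/v,\quad\varepsilon=1+p\circ B.
$$
The function $u$ is denoted by $\langle L\rangle$ in [9]. In integrals over $[0,t]$ we give each of $dB$, $dN$, $d\Gamma$, $du$, $d\varepsilon$, $dI$ a unit atom at $0$, and we put $h_0=1$. Then
$$
d\Gamma=\Gamma\,dB,\quad du=\Gamma^2dN,\quad dB=h\,dN,\quad dI=h^2dN,
$$
and $\Gamma_-=(1-b)\Gamma$ on $(0,\infty)$.

Since $B_t^2\le N_tI_t$ and $v\le1+N_\infty$, we have $I_\infty=\varepsilon_\infty=\infty$. Since $b_t\to0$, the Toeplitz lemma gives
$$
b\circ I_t=o(I_t),\qquad b\circ\varepsilon_t=o(\varepsilon_t).\tag{1.1.1}
$$

Let $(f,g)=\int_{[0,t]}fg\,dN$ and $\|f\|^2=\int_{[0,t]}|f|^2dN$, where $|\cdot|$ is the Euclidean or operator norm. The dependence on $t$ is suppressed. In particular, $\|h\|^2=I_t$.

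For a square matrix $A$ and $s\le r$, put
$$
\Phi^A(s,r)=e^{-A(B^c_r-B^c_s)}\prod_{s<q\le r}(1-b_qA),
$$
where $B^c$ is the continuous part of $B$. Thus $\Phi^1(s,r)=\Gamma_s/\Gamma_r$. We write $A\succeq\lambda$ if $x\cdot Ax\ge\lambda|x|^2$ for all $x$.

For a finite nonnegative measure $\mu$ on $[0,t]$, write $\mu(z)=\int z_s\,\mu(ds)$. The *kernel* of $\mu$ is
$$
w^A_s=\int_{[s,t]}\Phi^A(s,r)\,\mu(dr),\qquad w=w^1,
$$
extended by zero for $s>t$. Note that $w/\Gamma$ is nonincreasing.

**Lemma 1.1.1.**

(a) $w^A_0+A\int_0^tw^A\,dB=\mu[0,t]$. *In particular,* $(w,h)=\mu[0,t]$.

(b) *If $A$ and $A'$ commute, then*
$$
w^{A'}_s-w^A_s=(A-A')\int_s^t\Phi^A(s,r-)\,w^{A'}_r\,dB_r .
$$

(c) *If $A\succeq1$, then $|\Phi^A(s,r)|\le c_A\Gamma_s/\Gamma_r$, and hence $|w^A|\le c_Aw$. The constant $c_A\ge1$ depends only on $B$ and on an upper bound for $|A|$.*

*Proof.* We have
$$
d_s\Phi^A(s,r)=A\Phi^A(s,r)\,dB_s,\qquad d_r\Phi^A(s,r)=-A\Phi^A(s,r-)\,dB_r .
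$$
Integrating the first relation over $s\in(0,r]$, and then against $\mu(dr)$, gives (a).

The product rule for $r\mapsto\Phi^A(s,r)\Phi^{A'}(r,q)$ gives
$$
\Phi^{A'}(s,q)-\Phi^A(s,q)=(A-A')\int_s^q\Phi^A(s,r-)\Phi^{A'}(r,q)\,dB_r .
$$
Integration against $\mu(dq)$ gives (b).

For (c), note that $b^*=\sup b<1$, that $|e^{-aA}|\le e^{-a}$ for $a\ge0$, and that
$$
|1-bA|^2\le1-2b+b^2|A|^2\le(1-b)^2\bigl(1+b^2|A|^2(1-b^*)^{-2}\bigr).
$$
It remains to use $\sum b^2<\infty$. ∎

The *linear model with slope $\lambda>0$* is the scalar equation
$$
dy^\lambda=-\lambda y^\lambda_-\,dB+dG .
$$
Here $G$ is a Gaussian martingale with variance $N$, and $y^\lambda_0$ is standard normal and independent of $G$. By Fubini's theorem, $\mu(y^\lambda)=w_0^\lambda y_0^\lambda+\int_0^tw^\lambda dG$. Therefore
$$
V_\lambda(\mu):=E\,\mu(y^\lambda)^2=\|w^\lambda\|^2 .
$$
We write $y=y^1$ and $V=V_1$. Then
$$
Ey_sy_r=\frac{u_s}{\Gamma_s\Gamma_r}\quad(s\le r),\qquad Ey_s^2=v_s.\tag{1.1.2}
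$$

For a probability measure $\mu$, Lemma 1.1.1(a) and the Cauchy–Schwarz inequality give
$$
V_\lambda(\mu)\ge\bigl(1+\lambda^2(I_t-1)\bigr)^{-1}.\tag{1.1.3}
$$
This is the Cramér–Rao bound for the location of the root.

**Definition 1.1.1.** An *average* is a family $(\mu_t)$ of probability measures, with $\mu_t$ supported on $[0,t]$. It is *efficient at $\lambda$* if $\lambda^2I_tV_\lambda(\mu_t)\to1$.

No relation between different $\mu_t$ is required, so an average may depend on the horizon in any way. The LST average is
$$
\pi_t=\varepsilon_t^{-1}\,d\varepsilon|_{[0,t]},\qquad\bar z_t=\pi_t(z).
$$
It differs from the average in [9] only by the term $z_0/\varepsilon_t$.

### 1.2. Linearization of weighted averages

We allow the solution $z$ of (0.1) to take values in $\mathbb R^d$. As in [9], the processes $\widetilde M=\int_0^\cdot M(ds,z_{s-})$ and $M^0=M(\cdot,0)$ are locally square integrable martingales. Put $D=\widetilde M-M^0$.

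We call $z$ a *procedure with slope matrix $A$* if the following conditions hold almost surely. In them $c$ and $\delta_0$ are positive constants, $\Sigma$ is a nonrandom matrix, and $\omega$ is a nonrandom nondecreasing function with $\omega(0+)=0$.

- **(P1)** $z_t\to0$ as $t\to\infty$.
- **(P2)** $|H_t(x)+\beta_tAx|\le c\beta_t|x|^2$ for all $t$ and all $|x|\le\delta_0$.
- **(P3)** $\langle M^0\rangle=\Sigma N$, and $d\operatorname{tr}\langle D\rangle\le\omega(|z_-|)^2dN$ on $\{|z_-|\le\delta_0\}$.

Sufficient conditions for (P1) in dimension one are given in [9, Theorem 1.2.1].

**Theorem 1.2.1.** *Let $z$ be a procedure with slope matrix $A\succeq1$. Let $\mu_t$ be nonzero finite nonnegative measures on $[0,t]$ whose kernels satisfy $w_0=o(\|w\|)$ as $t\to\infty$. Then*
$$
\mu_t(z)=\int_0^tw^A\,dM^0+o_P(\|w\|).
$$

*Proof.* Fix $\delta\in(0,\delta_0]$ with $c\delta\le1/8$. Take $T$ so large that $(|A|+1)^2b_s\le1/4$ for $s>T$. Let
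$$
\tau=\inf\{s\ge T:|z_s|>\delta\},\qquad J=1_{(T,\tau]}.
$$
By Itô's formula, with $H=H(z_-)$,
$$
d(\Gamma|z|^2)=\Gamma\bigl(\beta|z_-|^2+2z_-\cdot H+|H|^2\Delta K\bigr)dK+\Gamma\,d\operatorname{tr}\langle\widetilde M\rangle+d(\text{local martingale}).
$$
Where $J=1$, the expression in parentheses is at most
$$
\bigl(1-\tfrac74+\tfrac14\bigr)\beta|z_-|^2=-\tfrac12\beta|z_-|^2,
$$
and $d\operatorname{tr}\langle\widetilde M\rangle\le c_1dN$ with $c_1=2\operatorname{tr}\Sigma+2\omega(\delta_0)^2$. Localization and Fatou's lemma give, for $r\ge T$,
$$
E\int_T^rJ\,\Gamma|z_-|^2dB\le2\delta^2\Gamma_T+2c_1\int_T^r\Gamma\,dN.\tag{1.2.1}
$$

Put $x_r=z_r-\int_0^r\Phi^A(s,r)\,dM^0_s$. By Fubini's theorem, we must show that $\mu_t(x)=o_P(\|w\|)$. On $\{\tau=\infty\}$, for $r\ge T$,
$$
x_r=\Phi^A(T,r)x_T+\int_T^r\Phi^A(s,r)J\,(H+\beta Az_-)\,dK+\int_T^r\Phi^A(s,r)J\,dD .
$$
Accordingly, on this event $\mu_t(x)=R^1+R^2+R^3$, where the integral of $x$ over $[0,T]$ is included in $R^1$.

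By Lemma 1.1.1(c),
$$
|R^1|\le c_A\Gamma_Tw_0\sup_{s\le T}|x_s|.
$$
By (P2), (1.2.1) and Fubini's theorem,
$$
\begin{aligned}
E|R^2|&\le2cc_A\int_T^t\Gamma_r^{-1}\Bigl(\delta^2\Gamma_T+c_1\int_T^r\Gamma\,dN\Bigr)\mu_t(dr)\\
&\le2cc_A\Bigl(\delta^2\Gamma_Tw_0+c_1\int_T^tw\,dN\Bigr)\\
&\le2cc_A\bigl(\delta^2\Gamma_Tw_0+c_1(N_\infty-N_T)^{1/2}\|w\|\bigr).
\end{aligned}
$$
Finally, $R^3=\int_T^tw^AJ\,dD$, so that $E|R^3|^2\le c_A^2\,\omega(\delta)^2\|w\|^2$.

By (P1), $P(\tau<\infty)\to0$ as $T\to\infty$ with $\delta$ fixed. Divide the three terms by $\|w\|$, and let successively $t\to\infty$, $T\to\infty$ and $\delta\to0$. ∎

**Remark 1.2.1.** Suppose that $d=1$, $A=\Sigma=1$ and $M^0$ is Gaussian. The last condition holds whenever $M^0$ is continuous. Then the theorem gives $\mu_t(z)/V(\mu_t)^{1/2}\to N(0,1)$ in distribution. Comparisons of $V$ are therefore comparisons of asymptotic variances for the nonlinear procedure.

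### 1.3. The $\sqrt2$ law

The LST weight is distinguished by the following identity.

**Lemma 1.3.1.** *For all $r$ and $t$,*
$$
\int_{[0,r]}Ey_sy_r\,d\varepsilon_s=1,\qquad\varepsilon_t^2\,V(\pi_t)=2\varepsilon_t-1-b\circ\varepsilon_t .
$$

*Proof.* By (1.1.2), the first integral equals $\Gamma_r^{-1}\int_{[0,r]}\Gamma\,dB=1$. Hence the double integral of the covariance over each of the triangles $\{s\le r\le t\}$ and $\{r\le s\le t\}$ equals $\varepsilon_t$. Their common diagonal contributes $\sum_{0\le s\le t}v_s(\Delta\varepsilon_s)^2=1+b\circ\varepsilon_t$. ∎

Together with (1.1.3), this gives
$$
1/I_t\le V(\pi_t)\le2/\varepsilon_t,\qquad\text{so that}\qquad\varepsilon_t\le2I_t.\tag{1.3.1}
$$

**Theorem 1.3.1.** *Let $z$ be a scalar procedure with $A=\Sigma=1$, and let $u_\infty=\infty$. Let $w$ be the kernel of $d\varepsilon|_{[0,t]}$. Then*
$$
\varepsilon_t^{1/2}\bar z_t=\varepsilon_t^{-1/2}\int_0^tw\,dM^0+o_P(1),
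$$
*and the variance of the main term tends to $2$. If $M^0$ is Gaussian, then $\varepsilon_t^{1/2}\bar z_t\to N(0,2)$ in distribution.*

*Proof.* By Lemma 1.3.1 and (1.1.1), $\|w\|^2\sim2\varepsilon_t\to\infty$. The function $F=w/\Gamma$ is nonincreasing. Hence, for fixed $T\le t$,
$$
F_T^2u_T\le\int_{[0,t]}F^2du=\|w\|^2,\qquad w_0\le F_T+\varepsilon_T .
$$
It follows that $\limsup w_0/\|w\|\le u_T^{-1/2}$ for every $T$. Thus $w_0=o(\|w\|)$, and Theorem 1.2.1 applies. The variance of the main term is $(\|w\|^2-w_0^2)/\varepsilon_t\to2$. ∎

The condition $u_\infty=\infty$ is assumed in [9] already in the linear case.

## 2. Comparison with the Best Average

### 2.1. Upper bound

Let $V_t^*$ be the infimum of $V(\mu)$ over all probability measures $\mu$ on $[0,t]$.

**Theorem 2.1.1.** *For every $t$,*
$$
\frac1{2\varepsilon_t}\le V_t^*\le V(\pi_t)\le\frac2{\varepsilon_t}.
$$
*In particular, $V(\pi_t)\le4V_t^*$.*

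*Proof.* Only the first inequality remains to be proved. Put $S=\int_{[0,t]}y\,d\varepsilon$. The covariances (1.1.2) are nonnegative, so Lemma 1.3.1 gives $E\,Sy_r\ge1$ for all $r\le t$. It also gives $ES^2\le2\varepsilon_t$. Therefore, for every probability measure $\mu$ on $[0,t]$,
$$
1\le\bigl(E\,S\mu(y)\bigr)^2\le2\varepsilon_tV(\mu).\qquad∎
$$

Thus the normalizing function $\varepsilon$ of [9] gives the best rate attainable by averaging, whatever the gains.

### 2.2. Optimality of the constant

In discrete time the linear model with slope 1 is
$$
y_n=(1-\gamma_n)y_{n-1}+\gamma_n\xi_n,\qquad y_0=\xi_0,
$$
with independent standard normal $\xi_n$.

A *nonanticipating rule* consists of a number $c_0>0$ and functions $c_n=c_n(\gamma_1,\dots,\gamma_n)\ge0$. It defines the average $\mu_n$ with masses proportional to $c_0,\dots,c_n$. The LST weight is the rule $c_0=1$, $c_n=\gamma_n/v_n$.

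**Theorem 2.2.1.** *For every nonanticipating rule there are gains $\gamma_n\in(0,1)$ with $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and $u_\infty=\infty$ such that*
$$
\liminf_{n\to\infty}\frac{V(\mu_n)}{V_n^*}\ge4 .
$$

We first prove an inequality of Hardy type.

**Lemma 2.2.1.** *Let $0<q<1$, $l\ge1$ and $x_i=x_0q^{-i}>0$. Let real numbers $m_i,f_i$, $0\le i\le l$, satisfy*
$$
m_0\le x_0f_0,\qquad m_i-m_{i-1}=x_i(f_i-f_{i-1})\quad(1\le i\le l).
$$
*Then, for some $i$,*
$$
2m_i-f_i^2\le\kappa x_i^2,\qquad\text{where}\quad\kappa=\frac1{(1+q)^2}+\frac1{l(1-q^2)} .
$$

*Proof.* Put $s_i=m_i/x_i^2$ and $a_i=f_i/x_i$. Then $s_0\le a_0$ and $s_i-q^2s_{i-1}=a_i-qa_{i-1}$. Summation gives
$$
s_l+(1-q^2)\sum_{i<l}s_i\le a_l+(1-q)\sum_{i<l}a_i .
$$
Consequently
$$
\begin{aligned}
(2s_l-a_l^2)+(1-q^2)\sum_{i<l}(2s_i-a_i^2)&\le(2a_l-a_l^2)+\sum_{i<l}\bigl(2(1-q)a_i-(1-q^2)a_i^2\bigr)\\
&\le1+l\,\frac{(1-q)^2}{1-q^2}.
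\end{aligned}
$$
The coefficients on the left add up to $1+l(1-q^2)$. Hence the smallest of the numbers $2s_i-a_i^2$ is at most $\kappa$. ∎

*Proof of Theorem 2.2.1.*

*Step 1. Construction of the gains.* We use blocks $j=2,3,\dots$. Block $j$ occupies the times $k_j,\dots,n_j$, where $k_j=n_{j-1}+1$ and $n_1=0$. Its first gain is $1/j$, and all its other gains are $j^{-7}$.

Put $q=1-j^{-7}$. For $n$ in block $j$, define
$$
x_n=jq^{-(n-k_j)},\qquad m_n=\sum_{k=k_j}^nc_k,\qquad f_n=\sum_{k=k_j}^n\frac{c_k}{x_k}.
$$
The coefficient of $\xi_{k_j}$ in $y_n$ is $1/x_n$, and $m_n\le x_nf_n$. For completed blocks, put
$$
U_j=c_0+\sum_{i=2}^jm_{n_i},\qquad Q_j=c_0^2+\sum_{i=2}^jf_{n_i}^2,\qquad P_j=U_j^2/Q_j .
$$

To choose $n_j$, let $\theta=U_{j-1}/Q_{j-1}$ and $l=\lceil\frac14j^7\log j\rceil$. Let $n'$ be the first time in the block at which $x_n\ge j^2$. Continue the block tentatively up to time $n'+l$, and apply Lemma 2.2.1 to $\theta m_n$ and $\theta f_n$ for $n'\le n\le n'+l$. We obtain a time $n_j$ in this range such that, with $X_j=x_{n_j}$,
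$$
2\theta m_{n_j}-\theta^2f_{n_j}^2\le\kappa_jX_j^2,\qquad\kappa_j\to\tfrac14.\tag{2.2.1}
$$
End the block at $n_j$. Since the rule is nonanticipating, this does not change the weights up to time $n_j$.

We have $j^2\le X_j=O(j^{9/4})$. Therefore
$$
S_j:=\sum_{i=2}^jX_i^2\ge\mathrm{const}\cdot j^5,\qquad X_j^2=o(S_{j-1}).
$$
Block $j$ has length $O(j^7\log j)$, so $\sum\gamma_n^2<\infty$. Clearly $\sum\gamma_n=\infty$. Moreover, $\Gamma_{n_j}\ge\prod_{i=2}^j(X_i/i)\ge j!$, so $\Gamma_{k_j}\gamma_{k_j}\to\infty$ and $u_\infty=\infty$.

*Step 2. The best average.* Write $X_jy_{n_j}=\xi_{k_j}+e_j$. The variable $e_j$ is independent of $\xi_{k_j}$. It is the sum of $(j-1)y_{n_{j-1}}$ and an independent term of variance at most $X_j^2j^{-7}$. Thus, for $j\ge3$,
$$
Ee_j^2\le(j-1)^{-2}(1+Ee_{j-1}^2)+O(j^{-5/2}),
$$
and so $Ee_j^2=O(j^{-2})$.

It follows that $\sum_{i\le j}X_ie_i$ has $L^2$ norm $O(j^{9/4})=o(S_j^{1/2})$. Hence the measure with masses $X_i^2/S_j$ at the points $n_i$, $2\le i\le j$, has variance $(1+o(1))/S_j$. For $n$ in block $j$ we conclude that
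$$
V_n^*\le(1+o(1))/S_{j-1}.\tag{2.2.2}
$$

*Step 3. The rule.* Every $y_k$ is a combination of the $\xi$'s with nonnegative coefficients. In the variance of $\sum_{k\le n}c_ky_k$, keep only the contributions of $\xi_0$ and of the $\xi_{k_i}$. For $n$ in block $j$ this gives
$$
\frac1{V(\mu_n)}\le\frac{(U_{j-1}+m_n)^2}{Q_{j-1}+f_n^2}\le P_{j-1}+X_j^2,\tag{2.2.3}
$$
where the second step is the Cauchy–Schwarz inequality. In particular, $P_j\le P_{j-1}+X_j^2$.

Abbreviate $P=P_{j-1}$, $X=X_j$, $m=\theta m_{n_j}$ and $f=\theta f_{n_j}$. Since $\theta U_{j-1}=\theta^2Q_{j-1}=P$,
$$
P_j-P=\frac{(P+m)^2}{P+f^2}-P=\frac{P(2m-f^2)+m^2}{P+f^2},\qquad m\le Xf .
$$
Let $j$ be large, and suppose first that $P\ge S_{j-1}/8$.

- If $f\le3X$, then (2.2.1) gives $P_j-P\le\kappa_jX^2+9X^4/P=(\frac14+o(1))X^2$.
- If $f>3X$, then the numerator is at most $f^2(X^2-P/3)\le0$.

If instead $P<S_{j-1}/8$, then $P_j\le P+X^2\le S_j/4$.

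So, for every $\eta>0$ and all large $j$,
$$
P_j\le\max\bigl\{S_j/4,\ P_{j-1}+(\tfrac14+\eta)X_j^2\bigr\}.
$$
Hence $P_j-(\frac14+\eta)S_j$ is bounded above, and $\limsup P_j/S_j\le1/4$. The theorem now follows from (2.2.2) and (2.2.3). ∎

**Remark 2.2.1.** Theorem 2.2.1 does not cover rules in which the weight of $y_n$ depends on later gains. Theorem 2.1.1 shows that even such rules improve on the LST weight by at most the factor 4.

## 3. Efficiency

### 3.1. Main theorem

Here $\beta$ is normalized so that the smallest slope under consideration is 1.

**Theorem 3.1.1.** *The following statements are equivalent.*

(i) *Some average is efficient both at $1$ and at some $\lambda>1$.*

(ii) $\varepsilon_t/I_t\to2$.

(iii) *The LST average is efficient at every $\lambda\ge1$.*

*If they hold, then for every procedure with slope matrix $A\succeq1$, in any dimension,*
$$
I_t^{1/2}\,\bar z_t=A^{-1}I_t^{-1/2}\int_0^th\,dM^0+o_P(1).\tag{3.1.1}
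$$

*Proof.* For functions on $[0,t]$, which may depend on $t$, write $f\approx g$ if $\|f-g\|^2=o(I_t)$. The implication (iii)⇒(i) is trivial.

**(i)⇒(ii).** Let $(\mu_t)$ be the average in (i). Let $w$ and $w^\lambda$ be the kernels of the measure $I_t\mu_t$, and put $f=\lambda w^\lambda$. Efficiency means that $\|w\|^2\sim\|f\|^2\sim I_t$. By Lemma 1.1.1(a),
$$
(w,h)=I_t,\qquad(f,h)=I_t+(\lambda-1)w_0^\lambda=I_t+O(I_t^{1/2}).
$$
Therefore $w\approx h$ and $f\approx h$. Consequently
$$
W:=\frac{\lambda w-f}{\lambda-1}\approx h .
$$
Lemma 1.1.1(b), with $A=1$ and $A'=\lambda$, gives
$$
W_s=\Gamma_sF_s,\qquad F_s=\int_s^t\Gamma_{r-}^{-1}f_r\,dB_r .
$$

Fix $T$ such that $\lambda b_s<1$ for $s>T$. Since $\mu_t$ is nonnegative, $f$ and $W$ are nonnegative on $[T,t]$. On $(T,t]$ we have
$$
-d(F^2)=(F+F_-)\,\Gamma_-^{-1}f\,dB\ge2\,\Gamma^{-2}Wf\,dB .
$$
Since $F_t=0$, integration by parts gives
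$$
\int_T^tu_-\,d(-F^2)=F_T^2u_T+\int_T^tW^2dN .
$$
Now $u_-\Gamma^{-2}=v-\Delta N$ and $\Delta N\,dB=b\,dN$. Hence
$$
2\int_T^tv\,Wf\,dB\le F_T^2u_T+\|W\|^2+2\int_T^tb\,Wf\,dN.\tag{3.1.2}
$$

The first term on the right is $o(I_t)$, because
$$
0\le F_T\le\frac{\lambda}{\lambda-1}\,w_0,\qquad|w_0-1|\le\|w-h\|.
$$
The last term is $o(I_t)$ by (1.1.1), because $\int_T^t|Wf-h^2|\,dN=o(I_t)$. So the right side of (3.1.2) equals $(1+o(1))I_t$.

On $[T,t]$ the function $\sqrt{Wf}$ lies between $W$ and $f$. It follows that
$$
\int_T^t\sqrt{Wf}\,dB=\int_T^t\sqrt{Wf}\,h\,dN\sim I_t .
$$
By the Cauchy–Schwarz inequality and (3.1.2),
$$
(1+o(1))I_t^2\le\int_T^tp\,dB\cdot\int_T^tv\,Wf\,dB\le\varepsilon_t\,\bigl(\tfrac12+o(1)\bigr)I_t .
$$
Together with (1.3.1), this proves (ii).

**(ii)⇒(iii) and (3.1.1).** From now on, $w$ and $w^A$ denote the kernels of the measure $\frac12d\varepsilon|_{[0,t]}$, whose mass is $\varepsilon_t/2\sim I_t$.

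*Step 1: $w\approx h$.* By Lemmas 1.1.1(a) and 1.3.1, $(w,h)=\varepsilon_t/2$ and $\|w\|^2\le\varepsilon_t/2$. Hence
$$
\|w-h\|^2\le I_t-\varepsilon_t/2=o(I_t).
$$
In particular, $\|w\|^2\sim I_t$ and $w_0=o(I_t^{1/2})$.

*Step 2: $p/2\approx h$.* Integration by parts gives
$$
\begin{aligned}
\int_0^t(1-b)^2p^2\,dN&=\int_0^t\frac{\Gamma_-^2}{u^2}\,du\le\int_0^t\Gamma_-^2\,d\Bigl(-\frac1u\Bigr)\\
&=1-p_t+\int_0^t\frac{d(\Gamma^2)}u\le2\varepsilon_t .
\end{aligned}
$$
The last step uses $d(\Gamma^2)\le2\Gamma^2dB$. Since $b_t\to0$, we obtain $\|p\|^2\le(2+o(1))\varepsilon_t$. Also $(p,h)=\varepsilon_t$. Therefore
$$
\|p/2-h\|^2\le I_t-\bigl(\tfrac12-o(1)\bigr)\varepsilon_t=o(I_t).\tag{3.1.3}
$$

*Step 3: $Aw^A\approx h$ for every $A\succeq1$.* Put $e=Aw^A-w$, so that $e=(A-1)w^A-(w-w^A)$. Lemma 1.1.1(b), with $A'=1$, gives for $s>0$
$$
e_s=(A-1)\Bigl[\tfrac12b_sp_s+\int_s^t\Phi^A(s,r-)\bigl\{\tfrac12(1-b_rA)p_r-w_r\bigr\}\,dB_r\Bigr].
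$$
By Lemma 1.1.1(c), $\int_{(0,r)}|\Phi^A(s,r-)|\,dB_s\le c_A$. Below, $C$ denotes constants that depend only on $B$ and on an upper bound for $|A|$. Fubini's theorem, (1.1.1) and Steps 1 and 2 give
$$
\int_0^t|e|\,dB\le C\bigl(b\circ\varepsilon_t+\|p/2-w\|\,\|h\|\bigr)=o(I_t).
$$
Lemma 1.1.1(c) also gives the pointwise bound $|e|\le Cw$. Hence
$$
|e|^2\le C|e|\,h+Cw\,|w-h| .
$$
Integrating against $dN$, and treating the atom at $0$ separately, we get
$$
\|e\|^2\le C\Bigl(w_0^2+\int_0^t|e|\,dB+\|w\|\,\|w-h\|\Bigr)=o(I_t).
$$
By Step 1 it follows that
$$
Aw^A\approx h,\quad\text{uniformly over }A\succeq1\text{ with }|A|\text{ bounded.}\tag{3.1.4}
$$

Taking $A=\lambda$ proves (iii). For a general $A\succeq1$, Step 1 allows us to apply Theorem 1.2.1. Together with (3.1.4), it gives
$$
\tfrac12\varepsilon_t\bar z_t=\int_0^tw^A\,dM^0+o_P(I_t^{1/2})=A^{-1}\int_0^th\,dM^0+o_P(I_t^{1/2}).
$$
This is (3.1.1). ∎

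**Remark 3.1.1.** The second slope in (i) cannot be omitted. For $\gamma_n=1/(n+1)$ we have $v_n=1/(n+1)$, so the last iterate is efficient at $1$. However, $\varepsilon_n=I_n=n+1$.

### 3.2. Unknown slope

For $0<\lambda\le1$, condition (RM) still holds when $\beta$ is replaced by $\lambda\beta$. Denote the corresponding functions $v$ and $\varepsilon$ by $v^\lambda$ and $\varepsilon^\lambda$. The function $I$ is replaced by one equivalent to $\lambda^2I$.

**Theorem 3.2.1.** *An average that is efficient at every $\lambda>0$ exists if and only if*
$$
\varepsilon_t^\lambda/I_t\to2\lambda^2\qquad\text{for every }\lambda\in(0,1].\tag{3.2.1}
$$
*In that case it can be taken of the form $\mu_t=\nu|_{[0,t]}/\nu[0,t]$ for a single measure $\nu$. For this average, $\mu_t(z)$ has the expansion (3.1.1) for every procedure whose slope matrix has all its eigenvalues in the open right half-plane.*

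*Proof.* Necessity follows from Theorem 3.1.1 applied to $\lambda\beta$.

Assume (3.2.1). Put
$$
\nu^j=\tfrac12j^2\,d\varepsilon^{1/j},\qquad\mathcal A_j=\{A:\ A\succeq1/j,\ |A|\le j\}.
$$
Apply (3.1.4) with $\beta/j$ and $jA$ in place of $\beta$ and $A$. We find times $t_j\uparrow\infty$ such that the kernel of $\nu^j|_{[0,t]}$ satisfies
$$
\|Aw^A-h\|\le2^{-j}I_t^{1/2}\qquad(t\ge t_j,\ A\in\mathcal A_j).
$$
Let $\nu=\nu^1$ on $[0,t_1]$ and $\nu=\nu^j$ on $(t_j,t_{j+1}]$.

The kernel is linear in the measure. Let $t>t_j$, $E=(t_j,t\wedge t_{j+1}]$ and $A\in\mathcal A_j$. Subtracting two instances of the last bound shows that the kernel of $\nu|_E$ satisfies
$$
\|Aw^A-h1_E\|\le2^{1-j}I_t^{1/2}.
$$
Now fix $A\in\mathcal A_i$ and sum over $j\ge i$. The interval $[0,t_i]$ contributes a constant, so the kernel of $\nu|_{[0,t]}$ satisfies
$$
\|Aw^A-h\|\le O(1)+2^{2-i}I_t^{1/2}.
$$
The sets $\mathcal A_i$ increase, so $i$ can be taken arbitrarily large. Thus $Aw^A\approx h$ for every $A\in\bigcup_i\mathcal A_i$.

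The case $A=1$ gives $\nu[0,t]=(w,h)\sim I_t$. The case $A=\lambda$ then gives efficiency at $\lambda$. The case $A=1/i$ verifies the hypothesis of Theorem 1.2.1 for $\beta/i$ and shows that its error term is $o_P(I_t^{1/2})$. This yields the expansion for all $A\in\mathcal A_i$.

Finally, let all eigenvalues of $A$ have positive real parts. By Lyapunov's theorem, a linear change of coordinates puts $A$ in some $\mathcal A_i$. Such a change preserves (P1)–(P3) and the form of (3.1.1). ∎

The average in Theorem 3.2.1 is computed recursively and does not use the horizon. It belongs to the class of weighted averaging procedures defined in [9, (0.6)], up to the negligible atom at $0$.

### 3.3. Discrete time. Examples

Consider the classical scheme
$$
z_n=z_{n-1}-\gamma_nY_n(z_{n-1}),\qquad\gamma_n\in(0,1),\quad\sum\gamma_n=\infty,\quad\sum\gamma_n^2<\infty,\tag{3.3.1}
$$
where the $Y_n$ are i.i.d. random functions independent of $z_0$. Assume that:

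- $z_n\to0$ almost surely;
- $EY_1(x)=Ax+O(|x|^2)$, where all eigenvalues of $A$ have positive real parts;
- $Y_1(x)\to Y_1(0)$ in $L^2$ as $x\to0$.

Let $\Sigma$ be the covariance matrix of $Y_1(0)$. Then (P1)–(P3) hold, and
$$
I_n=n+1,\qquad\int_0^nh\,dM^0=-\sum_{k\le n}Y_k(0),
$$
$$
v_n^\lambda=(1-\lambda\gamma_n)^2v_{n-1}^\lambda+\gamma_n^2,\qquad v_0^\lambda=1 .
$$

**Corollary 3.3.1.** *The gains admit an average that is efficient at every slope if and only if, for each $\lambda\in(0,1]$,*
$$
\frac{v_n^\lambda}{\gamma_n}\to\frac1{2\lambda}\quad\text{along a set of integers of density one.}\tag{3.3.2}
$$
*In that case there are weights $c_k>0$, depending only on the gains, such that for every scheme (3.3.1) as above*
$$
\sqrt n\ \frac{\sum_{k\le n}c_kz_k}{\sum_{k\le n}c_k}\ \xrightarrow{d}\ N\bigl(0,A^{-1}\Sigma A^{-\top}\bigr).
$$

*Proof.* Condition (3.2.1) reads $n^{-1}\sum_{k\le n}\gamma_k/v_k^\lambda\to2\lambda$. By (3.1.3), it implies
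$$
\frac1n\sum_{k\le n}\bigl(\gamma_k/v_k^\lambda-2\lambda\bigr)^2\to0,
$$
and hence (3.3.2).

Conversely, under (3.3.2) the means $n^{-1}\sum_{k\le n}\gamma_k/v_k^\lambda$ have lower limit at least $2\lambda$, since their terms are nonnegative. Their upper limit is at most $2\lambda$ by (1.3.1). It remains to apply Theorem 3.2.1 and the classical central limit theorem. ∎

**Corollary 3.3.2.** *If the gains in (3.3.1) are nonincreasing and $n\gamma_n/\log n\to\infty$, then (3.3.2) holds for every $\lambda\in(0,1]$.*

*Proof.* For each $\lambda$, the corresponding function $\Gamma_n$ grows faster than every power of $n$. Hence $u_\infty=\infty$, and a change of the initial value $v_0^\lambda>0$ multiplies $v_n^\lambda$ by $1+o(1)$. Replacing $\gamma_n$ by $\lambda\gamma_n$ and $v_n^\lambda$ by $\lambda^2v_n^\lambda$, we may therefore assume that $\lambda=1$ and $v_0=1$.

If $v_{n-1}\ge\gamma_n/2$, then
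$$
v_n\ge(1-\gamma_n)^2\gamma_n/2+\gamma_n^2\ge\gamma_n/2\ge\gamma_{n+1}/2 .
$$
By induction, $x_n:=\gamma_n/v_n\le2$ for all $n$.

The recursion for $v_n$ can be written as $(1-\gamma_n)^2v_{n-1}/v_n=1-\gamma_nx_n$. Thus
$$
\log(v_{n-1}/v_n)=\gamma_n(2-x_n)+O(\gamma_n^2).
$$
Summing, and using monotonicity once more, we obtain
$$
\gamma_n\sum_{k\le n}(2-x_k)\le\sum_{k\le n}\gamma_k(2-x_k)\le\log(2/\gamma_n)+O(1)=O(\log n).
$$
Hence $n^{-1}\sum_{k\le n}|2-x_k|\to0$, which gives (3.3.2). ∎

Both examples below use the following gains. Let $n_j=2^{2^j}$. For large $j$, put
$$
\gamma_k=\max\{a_k,\ n_j^{-0.6}\},\qquad n_{j-1}<k\le n_j,
$$
where $a_k$ is specified in each example. Put the finitely many remaining gains equal to $1/2$.

These gains are nonincreasing and satisfy (RM), since $\sum_jn_j^{-0.2}<\infty$. For large $n=n_j$ we have $\gamma_k=a_k$ on $(n,2n]$. By the induction in the last proof, $v_n\ge n^{-0.6}/2$.

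**Example 1.** *The arithmetic mean fails and the LST weight succeeds.*

Let $a_k=k^{-0.9}$, so that $k^{-0.9}\le\gamma_k\le k^{-0.6}$ for large $k$. For $n=n_j$ and $n\le k\le n+n^{0.9}/2$, we have $\Phi^1(n,k)\ge1/2$. Since all covariances are nonnegative,
$$
E\Bigl(\sum_{k\le2n}y_k\Bigr)^2\ge v_n\Bigl(\sum_{k=n}^{2n}\Phi^1(n,k)\Bigr)^2\ge\mathrm{const}\cdot n^{1.2}.
$$
So the arithmetic mean is not even $\sqrt n$-consistent. By Corollary 3.3.2 and Theorem 3.1.1, the weights $\gamma_k/v_k$ are efficient at every $\lambda\ge1$. The weights of Corollary 3.3.1 are efficient at every $\lambda>0$.

**Example 2.** *The logarithm in Corollary 3.3.2 is sharp.*

Let $a_k=Ck^{-1}\log k$ with any $C\ge1$, and put $\delta=1/(10C)$. For $n=n_j$ and $n<k\le(1+\delta)n$, we have $\sum_{n<i\le k}\gamma_i\le0.1\log n$. Therefore
$$
v_k\ge v_n\,\Phi^1(n,k)^2\ge\mathrm{const}\cdot n^{-0.8}.
$$
Thus $v_k/\gamma_k\to\infty$ on a set of positive upper density, and (3.3.2) fails for $\lambda=1$. These gains are nonincreasing, satisfy (RM), and obey $k\gamma_k\ge C\log k$ for large $k$. Nevertheless, by Theorem 3.1.1, no average is efficient both at slope $1$ and at a larger slope.
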